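# Exact Simulation of Rational Maps and Undecidable Convergence in the Bayesian Translation of OWL Ontology

Claude

*Autonomous unpublished manuscript*

**Abstract--** Ding, Peng and Pan translate a probabilistically annotated OWL taxonomy into a Bayesian network with control nodes, and fit its tables by an iteration called D-IPFP. We ask which dynamical systems this iteration can carry out. Let $F$ be any rational map, with rational coefficients, from the closed unit cube into its interior. We construct a consistent, fully annotated taxonomy and an order of its constraints such that each sweep of D-IPFP applies $F$ to designated table entries. The simulation is exact from suitable initial tables, which include the default ones. From other initial tables, the error per sweep decays doubly exponentially. The solutions of the fitting problem correspond to the fixed points of $F$. We deduce that it is undecidable whether D-IPFP, run in exact arithmetic and in a given order, converges from the default tables, even when there is exactly one solution. The taxonomies have at most three parents per node, but they are very large.

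**Index Terms--** Bayesian Networks, Dynamical Systems, IPFP, Ontology, Undecidability.

## I. INTRODUCTION AND MOTIVATION

On consistent constraints over a finite space, the iterative proportional fitting procedure (IPFP) converges from every positive starting distribution [4]. Ding, Peng and Pan [1] adapted it to their translation of OWL ontologies into Bayesian networks (BN), later named BayesOWL [2]. Their algorithm, D-IPFP, rescales one conditional probability table (CPT) at a time and then renormalizes that table. They assert that it converges on consistent and complete input, and report that the initial tables did not affect their results.

We ask what the local renormalization makes possible: *which dynamical systems can occur as D-IPFP on a consistent ontology?* Each step is a rational map, so rationality is an obvious restriction. We show that, for maps of a closed cube into its interior, it is the only one. Hence the convergence assertion is false, and no decidable condition on the ontology and the order of its constraints characterizes convergence.

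We first recall the objects of [1] and state the results.

### A. The Translated Network

We use the constructors `subClassOf`, `intersectionOf`, `complementOf`, `equivalentClass` and `disjointWith`. Each class becomes a binary node. Its parents are its declared superclasses or, for an intersection, its operands. Each use of the last four constructors adds a control node, which is true exactly when the stated relation holds. A *root* is a class without parents. A *model* is a truth assignment to the classes that satisfies all axioms.

The CPT of a class $C$ makes $C$ false when some parent is false. It is therefore determined by one *entry* $\theta_C$, the probability of $C$ given the event $\pi_C$ that all its parents are true. Conditioning on all control nodes being true gives a distribution on models $\xi$:

$$Q(\xi)\ \propto \prod_{C:\ \pi_C \text{ holds in } \xi}\theta_C^{\,\xi_C}(1-\theta_C)^{1-\xi_C}. \tag{1}$$

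An *annotated ontology* supplies, for every class, a constraint $Q(C\mid\pi_C)=r_C$ with $r_C$ rational.

### B. D-IPFP

An intersection class must have $r_C=1$. The rule of [1] sets its entry to 1 at the first visit and leaves it there. We put these classes first in the order, and so take their entries to be 1 throughout.

We call the other classes *primitive*. In our ontologies, both $r_C$ and $Q(C\mid\pi_C)$ lie in $(0,1)$ for every primitive class. With $\operatorname{odds}p=p/(1-p)$, the step at $C$, which is equation (4) of [1], reads

$$\operatorname{odds}\theta_C\ \leftarrow\ \operatorname{odds}\theta_C\cdot\frac{\operatorname{odds}r_C}{\operatorname{odds}Q(C\mid\pi_C)}. \tag{2}$$

By (1), the ratio $\operatorname{odds}Q(C\mid\pi_C)/\operatorname{odds}\theta_C$ does not depend on $\theta_C$. The step therefore makes the constraint of $C$ hold exactly. A *sweep* visits every class once, in a fixed order. All arithmetic is exact.

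A *setting* gives each primitive class an entry in $(0,1)$. The *default setting*, used in the example of [1], has all these entries equal to $1/2$. A *solution* is a distribution (1) that comes from a setting and satisfies all constraints. A solution is positive on every model, so its existence is a strong form of consistency. A run *converges* if its distributions $Q$ converge.

### C. Results

A *rational map* will have coordinates that are quotients of polynomials over $\mathbb Q$, with denominators that do not vanish on the closed domain.

**Theorem 1 (Universality).** *From a rational map $F:[0,1]^n\to(0,1)^n$ one can compute an annotated ontology, an order, and disjoint nonempty sets $Z_1,\dots,Z_n$ of primitive non-root classes with the following properties. Every class is satisfiable, and no node has more than three parents. Let $x^t_k$ be the entry of the first class of $Z_k$ after $t$ sweeps.*

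*(a) If all roots start at $1/2$ and, for each $k$, all classes of $Z_k$ start at $x_k$, then $x^t=F^t(x)$ for all $t\ge0$.*

*(b) From any setting, $\|x^{t+1}-F(x^t)\|\le c\,\varepsilon^{2^t}$ for $t\ge1$. Here $c$ and $\varepsilon<1$ depend on the initial root entries. As those tend to $1/2$, $\varepsilon$ tends to $0$ and $c$ stays bounded.*

*(c) The set of solutions is homeomorphic to the set of fixed points of $F$. In particular, it is nonempty.*

*(d) A run converges if and only if $x^t$ converges. In that case its tables converge too, and the limit is a solution.*

**Theorem 2 (Undecidability).**

*(a) There is a fixed annotated ontology with exactly one solution, and a fixed order, for which it is undecidable whether D-IPFP converges from a given rational setting.*

*(b) Given an annotated ontology and an order, it is undecidable whether D-IPFP converges from the default setting, even under the promise that there is exactly one solution.*

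*(c) For some fixed $\tau>0$, no computable function of the instance bounds, on all convergent instances of (b), the index of the first sweep that moves no entry by more than $\tau$.*

Section II encodes a simpler iteration in an ontology. Section III uses it to build networks of gates, and Section IV completes the proof of Theorem 1. Section V gives examples and proves Theorem 2. Section VI discusses related work and limitations.

## II. ENCODING PATTERNS IN ONTOLOGY

### A. Pattern Systems

**Definition 2.1 (Pattern system).** A *pattern* is a partial assignment of 0 and 1 to a finite ordered set $I$ of variables. A *pattern system* consists of rational targets $r_i\in(0,1)$ for $i\in I$ and a finite list $\Omega$ of patterns. Repeated patterns count as different members of $\Omega$. For each $i$, the list must contain the two *private* patterns, which assign 0 or 1 to $i$ and assign nothing else.

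For $\theta\in[0,1]^I$, define the weight of a pattern by

$$w_\theta(\omega)=\prod_{i:\ \omega_i=1}\theta_i\prod_{i:\ \omega_i=0}(1-\theta_i).$$

Let $N_i$ and $D_i$ be the total weights of the patterns with $\omega_i=1$ and $\omega_i=0$ respectively, each with the factor for $i$ omitted. The *step* at $i$ is

$$\theta_i\ \leftarrow\ \frac{r_iD_i}{r_iD_i+(1-r_i)N_i}. \tag{3}$$

Let $\Phi$ be the map that performs all steps in order. The private patterns give $N_i,D_i\ge1$, so each step is Lipschitz on the closed cube.

**Lemma 1.** *From a pattern system one can compute an annotated ontology and an order as follows. All classes are satisfiable, and no node has more than three parents. Each variable $i$ has four primitive non-root classes, which share an entry $\theta^t_i$ after $t\ge1$ sweeps. Let $\theta_i^0$ be a suitable weighted mean of their initial entries.*

*(a) For $t\ge0$, $\|\theta^{t+1}-\Phi(\theta^t)\|\le c\,\varepsilon^{3\cdot2^t}$. Here $\varepsilon\in[0,1)$ is a continuous function of the initial root entries that vanishes when they all equal $1/2$. The constant $c$ is uniform for $\varepsilon$ bounded away from 1.*

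*(b) The set of solutions is homeomorphic to the set of fixed points of $\Phi$.*

*(c) A run converges if and only if $\theta^t$ converges. In that case its tables converge and the limit is a solution.*

The difficulty is that the auxiliary classes also have constraints, and D-IPFP updates them too. We neutralize these updates by storing each bit of information about a pattern as a product of three signs, as in secret sharing.

### B. The Ontology

For each index $b$ in the disjoint union $I\sqcup\Omega$, define $s_b:\Omega\to\{\pm1\}$. For $b\in I$, put $s_b(\omega)=1$ exactly when $\omega$ assigns a value to $b$. For $b\in\Omega$, put $s_b(\omega)=1$ exactly when $\omega=b$.

Give each $b$ a triple of signs $u_b=(u_{b1},u_{b2},u_{b3})$. Represent $u_{bk}$ by two complementary roots $U_{bk}^+$ and $U_{bk}^-$, both annotated with $1/2$. Call a sign vector $u$ *legal* if some $\omega\in\Omega$ satisfies

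$$u_{b1}u_{b2}u_{b3}=s_b(\omega)\quad\text{for all } b.$$

This $\omega$ is then unique.

For $i\in I$ and each of the four sign triples $e$ with product 1, introduce a class $C_{ie}$ annotated with $r_i$. Declare it a subclass of $U_{i1}^{e_1}$, $U_{i2}^{e_2}$ and $U_{i3}^{e_3}$. We want the models to be the legal vectors, with

$$C_{ie}\text{ true}\iff u_i=e\ \text{ and }\ \omega_i=1. \tag{4}$$

To enforce this, list the signs in some order. For each nonempty prefix $p$ of a legal vector, let $W_p$ be the class stating that $u$ begins with $p$. If $p$ has length one, $W_p$ is a root. Otherwise it is the intersection of the preceding prefix class with a root. Add the following axioms.

1. If a proper prefix $p$ has only one legal next sign, declare $W_p$ disjoint from the root for the opposite sign.
2. If $p$ is a complete legal vector and (4) makes $C_{ie}$ false, declare $W_p$ disjoint from $C_{ie}$.
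3. If $p$ is complete and (4) makes $C_{ie}$ true, declare $W_p$ equivalent to a new intersection class $W_p\cap C_{ie}$.

Both first signs are legal, so the first group of axioms excludes exactly the illegal vectors. The other two enforce (4). Every class is true in some model, and every node has at most three parents.

After the intersection classes, the order visits the four classes of each $i$, following the order of $I$. It then visits the roots, with $U_{bk}^-$ directly after $U_{bk}^+$.

### C. Proof of Lemma 1

The two roots of $u_{bk}$ contribute to (1) a factor proportional to $1+\alpha_{bk}u_{bk}$, where

$$\frac{1+\alpha_{bk}}{1-\alpha_{bk}}=\frac{\operatorname{odds}\theta_{U^+_{bk}}}{\operatorname{odds}\theta_{U^-_{bk}}}.$$

Let $\varepsilon$ be the initial value of $\max|\alpha_{bk}|$, and write $\theta_{ie}$ for the entry of $C_{ie}$. For a legal vector $u$ with pattern $\omega$,

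$$Q(u)\ \propto\ \prod_{b,k}(1+\alpha_{bk}u_{bk})\prod_{i:\ \omega_i=1}\theta_{iu_i}\prod_{i:\ \omega_i=0}(1-\theta_{iu_i}). \tag{5}$$

Put $\gamma_b=\alpha_{b1}\alpha_{b2}\alpha_{b3}$. The sum of $\prod_k(1+\alpha_{bk}u_{bk})$ over the four triples with product $s$ is $4(1+\gamma_bs)$. Let $\theta_i$ be the mean of the $\theta_{ie}$ with weights $\prod_k(1+\alpha_{ik}e_k)$. For fixed $\omega$ the triples range independently, so

$$Q(\omega)\propto\kappa(\omega)\,w_\theta(\omega),\qquad \kappa(\omega)=\prod_b\bigl(1+\gamma_bs_b(\omega)\bigr). \tag{6}$$

First, consider the step at $C_{ie}$. Its parents are true exactly when $u_i=e$, and this forces $\omega$ to assign a value to $i$. Summing (5) over the other triples gives

$$\operatorname{odds}Q(C_{ie}\mid u_i=e)=\operatorname{odds}\theta_{ie}\cdot N_i^\kappa/D_i^\kappa,$$

where the superscript means that each pattern has the extra weight $\kappa(\omega)$. The factor of $\kappa$ with $b=i$ is constant on the patterns concerned and cancels. So the step is (3) with $N_i^\kappa,D_i^\kappa$ in place of $N_i,D_i$. These two quantities involve none of the four entries $\theta_{ie}$. Hence all four entries receive the same value.

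Second, consider the root steps. By now $\theta_{ie}$ does not depend on $e$. By (5), the law of $u_b$ is therefore proportional to

$$(1+\rho\,u_{b1}u_{b2}u_{b3})\prod_k(1+\alpha_{bk}u_{bk})$$

for some $\rho\in[-1,1]$ that does not depend on $\alpha_{b1},\alpha_{b2},\alpha_{b3}$. The law of $u_{b1}$ is then proportional to $(1+\alpha_{b1}u_{b1})(1+\rho\alpha_{b2}\alpha_{b3}u_{b1})$. The step at $U_{b1}^+$ makes this law uniform, so it sets

$$\alpha_{b1}\leftarrow-\rho\,\alpha_{b2}\alpha_{b3}. \tag{7}$$

The step at $U_{b1}^-$ then changes nothing. The other two signs behave in the same way. Thus a sweep replaces $\max|\alpha_{bk}|$ by at most its square.

At the start of sweep $t+1$ we therefore have $|\gamma_b|\le\varepsilon^{3\cdot2^t}$, and so $\ln\kappa=O(\varepsilon^{3\cdot2^t})$. Each update of $\theta_i$ differs from (3) by an error of that order. The steps (3) are Lipschitz, which proves (a).

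A setting that satisfies all constraints is unchanged by every step. Its $\theta_{ie}$ are thus independent of $e$, and (7) forces every $\alpha_{bk}$ to be zero. Hence $\Phi(\theta)=\theta$ and $Q(u)\propto w_\theta(\omega)$. Conversely, a fixed point of $\Phi$ is fixed by each step, because each variable is updated only once. With all roots at $1/2$, it gives a solution. The number $\operatorname{odds}\theta_i$ is recovered from $Q$ as the ratio of the probabilities of the two private patterns of $i$. This proves (b).

Finally, in any run $\kappa\to1$, and $\theta^t$ stays in a compact subset of the open cube. By (6), the same ratio shows that convergence of $Q$ implies convergence of $\theta^t$. Conversely, suppose that $\theta^t$ converges. By (a), its limit is fixed by $\Phi$. The root entries converge too, since those of the $U_{bk}^-$ never change and $\alpha_{bk}\to0$. This proves (c). □

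## III. TRANSLATING NETWORKS INTO PATTERNS

### A. An Example

To compute, one variable must be able to read another without disturbing it. Take two variables with targets $1/2$, and write $*$ for an unassigned position. Use the patterns $11$, $10$ and $0{*}$. Add the private patterns $1{*}$, $0{*}$, ${*}1$, and three copies of ${*}0$. Then

$$N_1=\theta_2+(1-\theta_2)+1=2,\qquad D_1=2,\qquad N_2=\theta_1+1,\qquad D_2=\theta_1+3.$$

The step at variable 2 depends on $\theta_1$, while the step at variable 1 does not depend on $\theta_2$. The cancellation occurs because a CPT row sums to one.

### B. Light Networks

**Definition 3.1 (Network).** A *network* is a finite list of gates. Gate $g$ has a value $v_g\in[0,1]$, a rational constant $r_g\in(0,1)$, and a set of other gates that it *reads*. It also has a polynomial $q_g$ over $\mathbb Q$ in their values, positive on the closed cube. *Firing* $g$ sets

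$$v_g\leftarrow r_g+\frac{1-r_g}{1+q_g(v)}. \tag{8}$$

Write $\operatorname{osc}q=\max q-\min q$, with extrema taken over the whole cube. The network is *light* if there are rational numbers $\mu_g>0$ such that

$$\mu_g\min q_g>\sum_{h\text{ reads }g}\mu_h\operatorname{osc}q_h\quad\text{for all }g. \tag{9}$$

**Lemma 2.** *From a light network one can compute a pattern system with a block $I_g$ of consecutive variables for each gate, in the order of the gates. The steps in $I_g$ always give all its variables the same value. If the variables of $I_h$ all equal $v_h$ for each gate $h$ read by $g$, that value is (8).*

*Proof.* By (9), we can choose positive rationals $m_g,M_g$ such that

$$m_g<q_g<m_g+M_g\ \text{ on the cube},\qquad \mu_gm_g>L_g:=\sum_{h\text{ reads }g}\mu_hM_h .$$

Let each block have $K$ variables, with $K$ at least the degree of every $q_g$. Let $J_g$ be the union of the blocks read by $g$. In every monomial of $q_g$, replace $v_h^d$ by the average of all products of $d$ distinct variables of $I_h$. The resulting polynomial $\hat q_g$ is affine in each variable. It equals $q_g(v)$ when the variables of each block $I_h$ equal $v_h$.

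At a 0–1 point with $j$ ones in $I_h$, that average is $\binom jd/\binom Kd=(j/K)^d+O(1/K)$, uniformly in $j$. So for large $K$,

$$m_g\le\hat q_g(\xi)\le m_g+M_g\quad\text{for all }\xi\in\{0,1\}^{J_g}.$$

For each gate $g$, take the patterns of Table 1. Here $\xi$ ranges over $\{0,1\}^{J_g}$, $\zeta$ over $\{0,1\}^{I_g}$, and $i$ over $I_g$. Give the variables of $I_g$ the target $r_g$.

**Table 1 – Patterns of gate $g$**

| Pattern | Multiplicity |
|---|---|
| $\xi$ | $\mu_g\,(m_g+M_g-\hat q_g(\xi))$ |
| $\xi$ together with $\zeta$ | $\mu_g\,(\hat q_g(\xi)-m_g)$ |
| $i=1$ only | $\mu_gm_g-L_g$ |
| $i=0$ only | $\mu_gm_g-L_g+\mu_g/r_g$ |

The multiplicities are nonnegative rationals, and the last two are positive. Multiplying all of them by a common denominator does not affect (3), so we compute with them as written.

Fix $i\in I_g$, and suppose that $h$ reads $g$. The weights of the assignments $\zeta$ to $I_h$ sum to 1. Hence the first two rows for $h$ give each $\xi$ the total weight $\mu_hM_h\,w_\theta(\xi)$. They therefore contribute the constant $\mu_hM_h$ to both $N_i$ and $D_i$.

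The second row for $g$ contributes, again to both,

$$\mu_g\sum_\xi w_\theta(\xi)\,(\hat q_g(\xi)-m_g)=\mu_g(\hat q_g(\theta)-m_g),$$

because $\hat q_g$ is affine in each variable. The only other patterns that assign $i$ are those in the last two rows. Adding all contributions gives

$$N_i=\mu_g\,\hat q_g(\theta),\qquad D_i=\mu_g\,(\hat q_g(\theta)+1/r_g).$$

Step (3) thus sets $\theta_i$ to $r_g+(1-r_g)/(1+\hat q_g(\theta))$. This expression is the same for all $i\in I_g$ and contains no variable of $I_g$. □

## IV. CONSTRUCTING AN ARBITRARY MAP

### A. Exact Computation with Light Networks

Condition (9) limits how much the gates on a cycle can vary, whereas $F$ may vary widely. We pass information through auxiliary gates that vary very little. One group of them yields an approximation to $F$, and a second group carries the exact remainder.

**Lemma 3.** *From a rational map $F:[0,1]^n\to(0,1)^n$ one can compute a light network of $3n$ auxiliary gates followed by $n$ output gates. If the outputs hold $x$, then firing all gates in order makes them hold $F(x)$. The new values of all gates are continuous functions of $x$ alone.*

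*Proof.* Choose a rational $r>0$ below the minimum of every coordinate $F_k$. Put

$$G_k=\frac{1-F_k}{F_k-r},\qquad\text{so that}\qquad F_k=r+\frac{1-r}{1+G_k}.$$

Choose positive rationals $a,b$ with $2a\le G_k\le b-a$ for all $k$. Put $\Lambda=4nb$, and choose a rational $\delta>0$ with

$$12n\delta\Lambda\le\min(a,\Lambda/4). \tag{10}$$

Each auxiliary gate will have $r_g=1/2$ and $q_g=2T-1$, where $T$ is a polynomial with $|T-1|<\delta$ on the whole cube. In the coordinate $y=4v_g-2\in[-2,2]$, firing such a gate sets $y\leftarrow1/T$.

First, take $n$ auxiliary gates $y_j\leftarrow1/(1+\delta x_j/2)$. The map $x\mapsto y(x)$ is a homeomorphism onto a box. So $G_k$, viewed as a function of $y$, extends continuously to $[-2,2]^n$ with values in $[2a,b-a]$. By the Weierstrass theorem, there is a polynomial $P_k$ over $\mathbb Q$ such that

$$7a/4\le P_k\le b-3a/4\quad\text{on }[-2,2]^n$$

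and the remainder $E_k(x)=G_k(x)-P_k(y(x))$ is as small as we wish. We make it so small that $|E_k|<a/4$ and the rational function

$$H_k=\frac1{1+4E_k/a}-1$$

satisfies $|H_k|<\delta/4$ on $[0,1]^n$.

Second, write $H_k=A_k/B_k$ with polynomials over $\mathbb Q$ and $B_k>0$ on the cube. Multiply both by a polynomial close to $1/B_k$. We may then assume that $|B_k-1|<\delta$, and hence that $|A_k|<\delta/2$. Add, in this order, the auxiliary gates

$$y'_k\leftarrow\frac1{B_k(x)},\qquad y''_k\leftarrow\frac1{1+A_k(x)\,y'_k}.$$

The second is allowed because $|A_ky_k'|<\delta$ whenever $|y_k'|\le2$. After both have fired, $y_k''=1/(1+H_k)=1+4E_k/a$.

Third, give output gate $k$ the constant $r$ and the polynomial

$$q_k=P_k(y)+\frac a4\,(y''_k-1).$$

On the whole cube, $a\le q_k\le b$. After the auxiliary gates have fired, $q_k=P_k+E_k=G_k(x)$, so the new output is $F_k(x)$. No output gate reads another, so firing them one after another causes no interference.

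It remains to check (9). Take $\mu=1$ for output gates and $\mu=\Lambda$ for auxiliary gates. An auxiliary gate has $\min q>1/2$ and $\operatorname{osc}q<4\delta$. All auxiliary gates together therefore contribute less than $12n\delta\Lambda$ to the right side of (9). For an output gate this is the only contribution, and by (10) it is less than $a$. For an auxiliary gate the right side is less than $nb+\Lambda/4=\Lambda/2$. So (9) holds in both cases.

Each choice above asks for rational numbers or polynomials that satisfy a first-order condition over the reals. They can be found by enumeration and Tarski's decision procedure [7]. The same applies to the choices in Lemma 2. □

### B. Proof of Theorem 1

Apply Lemmas 3, 2 and 1 in turn. Let $Z_k$ consist of the classes $C_{ie}$ with $i$ in the block of output gate $k$. The sweep map $\Phi$ of the pattern system has two properties:

- $\Phi(\theta)$ is always constant on each block.
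- If the output blocks of $\theta$ are constant with values $x$, then $\Phi(\theta)=\Gamma(x)$. Here $\Gamma$ is a continuous map whose output blocks have the values $F(x)$.

Part (a) follows from Lemma 1(a) with $\varepsilon=0$.

For a general setting and $t\ge1$, Lemma 1(a) puts $\theta^t$ within $O(\varepsilon^{2^t})$ of $\Phi(\theta^{t-1})$. So all variables in output block $k$ of $\theta^t$ are within $O(\varepsilon^{2^t})$ of $x_k^t$. Since $\Phi$ is Lipschitz, a second use of Lemma 1(a) gives

$$\theta^{t+1}=\Gamma(x^t)+O(\varepsilon^{2^t}).$$

This proves (b). It also shows that $\theta^t$ converges exactly when $x^t$ does, so Lemma 1(c) gives (d).

The fixed points of $\Phi$ are the points $\Gamma(x)$ with $F(x)=x$, and $x$ can be read from their output blocks. Lemma 1(b) gives the homeomorphism in (c). A fixed point exists by Brouwer's theorem. □

## V. CONSEQUENCES

### A. Cycles, Chaos and Solution Sets

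Each example below applies Theorem 1 to a particular map and uses the order that the theorem supplies.

(1) *One solution, and cycles of every period.* The map $F(x)=\frac1{100}+\frac{39}{10}x(1-x)$ sends $[0,1]$ into $(0,1)$ and has exactly one fixed point there. The first three iterates of $z=0.15$ are approximately $0.507$, $0.985$ and $0.068$. Thus $F^3(z)<z<F(z)<F^2(z)$. By the Li–Yorke theorem [8], $F$ has orbits of every period, and uncountably many orbits that approach no periodic orbit. D-IPFP follows each of them exactly, on an ontology with a unique solution.

(2) *Failure from an open set of settings.* Fix $p\ge2$ and distinct rationals $z_0=1/2,z_1,\dots,z_{p-1}$ in $(0,1)$, indexed modulo $p$. Take a smooth map $[0,1]\to(0,1)$ that equals $z_{j+1}$ near each $z_j$. Approximation in $C^1$, followed by interpolation, gives a polynomial $F:[0,1]\to(0,1)$ over $\mathbb Q$ with $F(z_j)=z_{j+1}$ and $|F'|\le1/2$ near each $z_j$.

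For settings near the default, $x^1$ is near $z_1$ by continuity. The errors in Theorem 1(b) are uniformly small and tend to zero. So $x^t$ approaches the $p$-cycle from every setting in a neighborhood of the default.

(3) *Algebraic sets of solutions.* Let $V$ be the zero set in $[0,1]^n$ of a polynomial $P$ over $\mathbb Q$. Suppose that $V$ lies in the open cube and contains a rational point $z$. Choose a rational $\lambda>0$ with $\lambda P^2\le1$ on the cube. Then

$$F(x)=x+\lambda P(x)^2(z-x)$$

maps the cube into its interior, and its fixed point set is $V$. The solution set is therefore homeomorphic to $V$. Every solution is the result of some run, so the result can depend on the initial tables.

### B. A Polynomial Map That Runs a Program

We use Conway's FRACTRAN [9]. A program is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that gives an integer, and halts if there is none. There is a fixed program for which halting from a given integer $N$ is undecidable.

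Fix such a program, and let $m\ge2$ be a common multiple of its denominators. Its action on $ml+j$, with $0\le j<m$, is determined by $j$. Either $j$ is a *halting residue*, or the next integer is $a_jl+b_j$ with integers $a_j\ge1$ and $b_j\ge0$. The program is therefore run by the following machine. Its configurations (state, $k$, $l$) start at $(1,N,0)$.

- (i) $(1,k,l)\to(1,k-m,l+1)$ if $k\ge m$.
- (ii) $(1,j,l)\to(j+2,b_j,l)$ if $j<m$, except that the machine halts if $j$ is a halting residue.
- (iii) $(j+2,k,l)\to(j+2,k+a_j,l-1)$ if $l\ge1$.
- (iv) $(j+2,k,0)\to(1,k,0)$.

Put $R=m+2$ and $p_N=(1,4^{-N},1)$.

**Lemma 4.** *There is a polynomial map $\Psi:[-3R,3R]^3\to(-R,R)^3$ over $\mathbb Q$ whose only fixed point is the origin, with the following property. While the machine started at $(1,N,0)$ runs, the first coordinate of $\Psi^t(p_N)$ alternates in sign and has absolute value at least $3/4$. If the machine halts, then $\Psi^t(p_N)\to0$.*

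*Proof.* Define the intervals

$$S_k=[\tfrac23\,4^{-k},\ \tfrac32\,4^{-k}],\qquad S_{\ge k}=[0,\ \tfrac32\,4^{-k}].$$

A point $(s,X,Y)$ *represents* the configuration $(\sigma,k,l)$ if $\bigl||s|-\sigma\bigr|\le1/4$, $X\in S_k$ and $Y\in S_l$. We will take

$$\Psi(s,X,Y)=(-s\,h,\ X f,\ Y g),$$

where $h,f,g$ are polynomials in $s^2,X,Y$. Table 2 gives ideal multipliers $h_0,f_0,g_0$ on disjoint compact regions. In each row, $|s|$ is within $1/4$ of $\sigma$.

**Table 2 – Ideal multipliers**

| Rule | $\sigma$ | $X$ in | $Y$ in | $\lvert s\rvert h_0$ | $f_0$ | $g_0$ |
|---|---|---|---|---|---|---|
| (i) | $1$ | $S_{\ge m}$ | $S_{\ge0}$ | $1$ | $4^m$ | $1/4$ |
| (ii) | $1$ | $S_j$ | $S_{\ge0}$ | $j+2$ | $4^{-b_j}/X$ | $1$ |
| (iii) | $j+2$ | $S_{\ge0}$ | $S_{\ge1}$ | $j+2$ | $4^{-a_j}$ | $4$ |
| (iv) | $j+2$ | $S_{\ge0}$ | $S_0$ | $1$ | $1$ | $1/Y$ |

For a halting residue $j$, row (ii) has $|s|h_0=1/4$ and $f_0=g_0=1$ instead, and rows (iii) and (iv) are omitted.

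Put $\eta=1/40$ and $\Delta=\bigl||s|-\sigma\bigr|+X+Y$. We require:

- (P1) $h>0$, and $\Psi$ maps $[-3R,3R]^3$ into $(-R,R)^3$.
- (P2) $|h|,|f|,|g|\le1/2$ when $|s|\le1/2$.
- (P3) The three errors $|s|\,|h-h_0|$, $|\ln(f/f_0)|$ and $|\ln(g/g_0)|$ are at most $\eta$ in rows (ii) and (iv). They are at most $\eta\Delta$ in rows (i) and (iii).

First, we show that such polynomials exist. At each point, (P1) is an open convex condition on $(h,f,g)$. The constant triple $(\frac14,\frac14,\frac14)$ satisfies it everywhere, and each row of the table satisfies it near its region. A partition of unity therefore gives smooth functions, even in $s$, that satisfy (P1), agree with the table, and equal $1/4$ for $|s|\le1/2$.

Approximate these functions in $C^1$ by polynomials over $\mathbb Q$ that are even in $s$. Add interpolating polynomials in $s^2$ to make the values exact at the finitely many points $(\pm\sigma,0,0)$ of rows (i) and (iii). The prescribed values are rational, and the corrections tend to zero in $C^1$ as the approximation improves. A close enough approximation satisfies (P1), (P2) and the first half of (P3). The second half follows from the mean value theorem, since for each sign of $s$ the region is a box containing $(\pm\sigma,0,0)$.

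At a fixed point, $h>0$ forces $s=0$. Then (P2) forces $X=Y=0$.

Second, we show by induction that the orbit of $p_N$ represents the run until it halts. Assume that it has done so up to the present time. Consider a stretch of consecutive uses of rule (i), or of rule (iii), that begins on entry to the state and ends no later than the present step. In this stretch one counter strictly increases and the other strictly decreases. Summing over the stretch gives

$$\sum(X+Y)\le2\cdot\tfrac32\cdot\tfrac43=4.$$

The state error $\bigl||s|-\sigma\bigr|$ is at most $\eta$ on entry. After each step of the stretch, it is at most $\eta$ times the preceding $\Delta$. Hence $\sum\Delta\le4+\eta+\eta\sum\Delta$, and so $\sum\Delta\le5$. In particular, the next state error is at most $5\eta<1/4$.

Each stretch adds at most $5\eta$ to each of the counter errors $|\ln(4^kX)|$ and $|\ln(4^lY)|$. Rule (ii) resets the first to at most $\eta$ and adds at most $\eta$ to the second. Rule (iv) does the reverse. Between two resets of a counter there are at most two stretches and one other step. So both errors are at most $12\eta<\ln(3/2)$. This completes the induction.

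While the machine runs, $|s|\ge3/4$, and $s$ alternates in sign because $h>0$. The halting step gives $|s|\le1/4+\eta$. From then on, (P2) shrinks every coordinate by a factor of at least two at each step. □

### C. Proof of Theorem 2

For (a), rescale $[-3R,3R]^3$ affinely to the unit cube and apply Theorem 1 to $\Psi$. The ontology has exactly one solution. Start the sets $Z_k$ at the coordinates of the rescaled $p_N$, and all other primitive classes at $1/2$. By parts (a) and (d) of Theorem 1 and by Lemma 4, the run converges exactly when the program halts on $N$.

For (b), use the box $p_N+[-2R,2R]^3$ instead. It lies in $[-3R,3R]^3$, and its interior contains $(-R,R)^3$. So $\Psi$ maps it into its interior, with one fixed point. Rescaling sends $p_N$ to $(\frac12,\frac12,\frac12)$. Theorem 1 thus computes from $N$ an ontology with one solution whose default run converges exactly when the program halts on $N$.

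For (c), take $\tau=1/(4R)$. In the instances just built, every sweep before the halting step moves $x_1$ by at least $3/(8R)>\tau$. A computable bound as in (c) would therefore bound the halting time of the machine, and would decide whether it halts. □

## VI. CONCLUSION, RELATED WORK AND DISCUSSION

Every rational map over $\mathbb Q$ from a closed cube into its interior is carried out by D-IPFP on some consistent, fully annotated taxonomy, in a suitable order. A BN that meets all the constraints exists in each of these cases. Whether the iteration finds one is nevertheless undecidable.

The closest earlier work is the convergence argument in [1]. It treats each step as an I-projection onto a derived constraint, and then appeals to the proof for IPFP [4], [6]. That proof needs one distribution that satisfies all the constraints used. The derived constraints change at every step, and no such distribution is supplied. Peng and Ding [3] later used the local rule to revise BNs without control nodes. Their theorem on D-IPFP concerns repeated use of a single constraint, and we make no claim about that setting.

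Conditional IPFP applied to the joint distribution [5] does converge on our instances, since a positive distribution satisfies their constraints. The behavior found here is therefore caused by normalizing within a CPT. It also differs from the oscillation of IPFP on inconsistent input [6]. Klimova and Rudas [10] show that standard scaling algorithms fail at maximum likelihood estimation in certain curved exponential families, which is a different problem.

Several ideas come from other areas. Counting outcomes of independent copies in order to represent a polynomial, as in Lemma 2, is familiar from Bernoulli factories. Mossel and Peres [11] use it to simulate rational functions exactly. In our setting the copies are themselves refitted, which is why we need condition (9) and the remainder gates of Lemma 3. Example (3) parallels Datta's universality theorem for Nash equilibria [12].

Lemma 4 is a tool in the tradition of analog computation. Kilian and Siegelmann [13] stored counters as geometrically small numbers in sigmoidal networks. Graça and Zhong [14] constructed an analytic map with a non-computable basin of attraction. Moosbrugger [15] proved that positivity is undecidable for polynomial maps over the integers, using unbounded orbits and summable errors. We included a proof because we need a compact invariant box and a single fixed point.

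Our constructions have limits. The ontologies are computable but very large, so the results do not predict behavior on typical hand-written taxonomies. They use multiple inheritance, exact arithmetic, and an order of constraints that we choose. We do not know whether it is decidable that a given ontology converges under *some* order.

## REFERENCES

[1] Z. Ding, Y. Peng and R. Pan, "A Bayesian Approach to Uncertainty Modeling in OWL Ontology", in *Proceedings of the International Conference on Advances in Intelligent Systems – Theory and Applications*, Luxembourg, 2004.

[2] Z. Ding, Y. Peng and R. Pan, "BayesOWL: Uncertainty Modeling in Semantic Web Ontologies", in *Soft Computing in Ontologies and Semantic Web*, Springer, 2006.

[3] Y. Peng and Z. Ding, "Modifying Bayesian Networks by Probability Constraints", in *Proceedings of UAI-05*, 2005. arXiv:1207.1356.

[4] I. Csiszár, "I-divergence Geometry of Probability Distributions and Minimization Problems", *The Annals of Probability*, vol. 3, pp. 146-158, 1975.

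[5] E. Cramer, "Probability Measures with Given Marginals and Conditionals: I-projections and Conditional Iterative Proportional Fitting", *Statistics and Decisions*, vol. 18, pp. 311-329, 2000.

[6] J. Vomlel, "Methods of Probabilistic Knowledge Integration", PhD Thesis, Czech Technical University, 1999.

[7] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[8] T.-Y. Li and J. A. Yorke, "Period Three Implies Chaos", *American Mathematical Monthly*, vol. 82, pp. 985-992, 1975.

[9] J. H. Conway, "FRACTRAN: A Simple Universal Programming Language for Arithmetic", in *Open Problems in Communication and Computation*, Springer, pp. 4-26, 1987.

[10] A. Klimova and T. Rudas, "Iterative Scaling in Curved Exponential Families", arXiv:1307.3282.

[11] E. Mossel and Y. Peres, "New Coins from Old: Computing with Unknown Bias", *Combinatorica*, vol. 25, pp. 707-724, 2005.

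[12] R. S. Datta, "Universality of Nash Equilibria", *Mathematics of Operations Research*, vol. 28, pp. 424-432, 2003.

[13] J. Kilian and H. T. Siegelmann, "The Dynamic Universality of Sigmoidal Neural Networks", *Information and Computation*, vol. 128, pp. 48-56, 1996.

[14] D. S. Graça and N. Zhong, "An Analytic System with a Computable Hyperbolic Sink Whose Basin of Attraction Is Non-Computable", arXiv:1409.1163.

[15] M. Moosbrugger, "Positivity Is Undecidable for Polynomial Maps", arXiv:2612.22225, 2026.
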